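\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\RR}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\LL}{\mathcal L}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\co}{\operatorname{co}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\Bsn}[1]{B^{\mathrm{sn}}_{(#1)}}
\newcommand{\Btn}[1]{B^{\mathrm{tn}}_{(#1)}}

\title{How Much Hidden Convexity of the $\ell_0$ Pseudonorm\\
Survives Inside the Unit Ball?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chancelier and De Lara showed that the $\ell_0$ pseudonorm agrees, on the
Euclidean unit sphere of $\RR^d$, with a convex function produced by the Capra
conjugacy. We ask how far apart the two functions are inside the unit ball, and
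which source norm brings them closest. The answer rests on a sharp volume
inequality: the convex hull of the coordinate projections of dimension at most
$k$ of a compact set has at least $k!\,k^{d-k}/d!$ times the volume of that set.
This gives the optimal comparison between the volumes of the $k$-support and
top-$k$ balls of a norm, with its equality cases. We deduce that the least mean
gap between $\ell_0$ and its hidden convex function, over all orthant-monotonic
norms, is asymptotic to $\sqrt{\pi d/2}$. For the $\ell_p$ norm,
$1<p<\infty$, the gap has order $d^{p/(p+1)}$, and we find its limit law.
In particular, the Euclidean norm is far from optimal.
\end{abstract}

\section{Introduction}

The $\ell_0$ pseudonorm of a vector of $\RR^d$ is the size of its support.
Chancelier and De Lara \cite{CD19} introduced a coupling that is constant along
primal rays, first named Caprac and later Capra, for which $\ell_0$ equals its
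biconjugate. It follows that $\ell_0$ agrees on the Euclidean sphere with a
convex lower semicontinuous (lsc) function~$\LL$. Their analysis uses two
convex bodies: the $k$-support ball \cite{AFS}, which is the convex hull of the
$k$-sparse unit vectors, and the $2$-$k$-symmetric gauge (or top-$k$) ball,
which is an intersection of cylinders.

Later work gave variational formulas for $\LL$ \cite{CD21} and replaced the
Euclidean norm by other \emph{source norms} \cite{CD22,CDosm}. It also
identified $\LL$ as the convex envelope of $\ell_0$ on the unit ball
\cite{BCD}, and described the faces of the two bodies \cite{CDDP}. A central
role is played there by \emph{orthant-monotonic} norms, those that do not
increase when a coordinate is set to zero.

The equality $\LL=\ell_0$ holds on the sphere of every strictly convex norm, so
it gives no reason to prefer one such norm to another. A convex program,
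however, ranges over the whole ball. A typical point of the ball lies at
distance about $1/d$ from the sphere. \emph{How large is $\ell_0-\LL$ at such a
point, and which source norm makes it smallest?} To our knowledge, this
question has not been considered.

We show that the least mean value of $\ell_0-\LL$, over all orthant-monotonic
norms, is $(1+o(1))\sqrt{\pi d/2}$, and we exhibit norms that approach it. The
Euclidean norm gives $(1+o(1))\,\Gamma(4/3)(3/\pi)^{1/3}d^{2/3}$. The lower
bound comes from our main result, which holds in every dimension: for any norm,
the ratio of the volume of the $k$-support ball to that of the top-$k$ ball is
at least
\begin{equation}\label{eq:kappa}
\kappa_{d,k}=\frac{k!\,k^{d-k}}{d!}=\prod_{m=k+1}^d\frac km\;,
\end{equation}
and the $\ell_1$ norm attains this value.

The closest earlier results that we know are the projection inequalities of
Loomis and Whitney \cite{LW} and of Bollob\'as and Thomason \cite{BT}, and
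their duals for sections, due to Meyer \cite{Me88} and Liakopoulos \cite{Li}.
For an orthant-monotonic norm, they combine to give the lower bound
$(k!)^{d/k}/d!$ for the same ratio. The constant~\eqref{eq:kappa} is larger by
the factor $(k^k/k!)^{(d-k)/k}$. For $k=d-j$, the earlier bound is at most
$2^{-j}$, whereas $\kappa_{d,d-j}\to1$ as long as $j=o(\sqrt d)$. The threshold
$\sqrt d$ is therefore invisible to those inequalities.

Sect.~\ref{sec:volume} proves the volume inequality, first for an arbitrary
loopless matroid and then for ordinary sparsity. Sect.~\ref{sec:gap} applies it
to the Capra conjugacy and treats the $\ell_p$ norms.
Appendix~\ref{sec:appendix} collects the facts that we need about matroids and
about random points of $\ell_p$ balls.

\section{A sharp volume inequality for convex hulls of sparse vectors}
\label{sec:volume}

We fix notation in \S\ref{ss:corners}. The inequality is proved within one
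orthant in \S\ref{ss:matroid}, and transferred to compact sets and norms in
\S\ref{ss:balls}.

\subsection{Background on convex corners}
\label{ss:corners}

Let $[d]=\{1,\dots,d\}$ and let $e_1,\dots,e_d$ be the canonical basis of
$\RR^d$. For $K\subset[d]$, the vector $x_K$ is obtained from $x$ by setting
the coordinates outside $K$ to zero. We write $I+j$ for $I\cup\{j\}$ and $I-i$
for $I\setminus\{i\}$. Convex hull and Lebesgue measure are denoted by $\co$
and $\vol$.

A \emph{convex corner}, or anti-blocking body \cite{ASS}, is a compact convex
set $C\subset\RR^d_+$ with nonempty interior, such that $x\in C$ and
$0\le y\le x$ imply $y\in C$. An example is
$\Delta=\co\{0,e_1,\dots,e_d\}$. Its images under positive diagonal matrices
are called \emph{coordinate simplices}. For $z\in C$ with $z_j=0$, the
\emph{height} of $C$ above $z$ is
\[
h_j(z)=\max\{t\ge0 : z+te_j\in C\}\;.
\]
As $C$ is compact, $h_j$ is upper semicontinuous, hence measurable.

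\subsection{Relaxation of a convex corner along a matroid}
\label{ss:matroid}

Fix a loopless matroid on $[d]$, with rank function $\rk$ (see
\S\ref{ss:matroidfacts}). Ordinary sparsity corresponds to the \emph{uniform
matroid of rank $k$}. Its independent sets are the sets of size at most $k$,
its circuits are the sets of size $k+1$, and $\rk(M)=\min(|M|,k)$.

\begin{definition}
For a convex corner $C$ and a set $M\subset[d]$, let
\[
C^M=\bigl\{x\in\RR^d_+ : x_{I\cup([d]\setminus M)}\in C
\text{ for every independent } I\subset M\bigr\}\;.
\]
Let also
\[
\rho(M)=\sum_{(i_1,\dots,i_{|M|})}\ \prod_{m=1}^{|M|}
\frac1{\rk\{i_1,\dots,i_m\}}\;,
\]
where the sum runs over all orderings of $M$, and $\rho(\emptyset)=1$.
\end{definition}

Each $C^M$ is a convex corner containing $C$; it is bounded because singletons
are independent. These sets interpolate between $C^\emptyset=C$ and the
intersection of cylinders $C^{[d]}$. For the uniform matroid of rank $k$, we
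have $\rho([d])=1/\kappa_{d,k}$.

\begin{theorem}\label{th:corner}
Every convex corner $C$ satisfies
\begin{equation}\label{eq:corner}
\vol\bigl(C^{[d]}\bigr)\le\rho([d])\,\vol(C)\;,
\end{equation}
with equality if $C$ is a coordinate simplex. For the uniform matroid of rank
$k\in\{1,\dots,d-1\}$, there is no other case of equality.
\end{theorem}

The proof removes the elements of $M$ one at a time. Recursions over deleted
coordinates are classical for convex corners \cite{Me86,Si,BB}, although here
all the bodies remain $d$-dimensional. The key step slides the set
$C^M\setminus C^{M-j}$ down onto the hyperplane $\{x_j=0\}$, as in Blaschke's
shaking, and bounds the overlap of the resulting sets.

Fix a nonempty set $M$ and abbreviate $x^I=x_{I\cup([d]\setminus M)}$. For
$j\in M$ and $x\in C^M$, put
\begin{align*}
\tau_j(x)&=\min\{h_j(x^J) : J\subset M-j,\ J+j\text{ independent}\}\;,\\
\sigma_j(x)&=\min\{h_j(x^I) : I\subset M-j,\ I\text{ independent}\}\;.
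\end{align*}
Neither number depends on $x_j$, and $0\le\sigma_j\le\tau_j$. By definition of
$\tau_j$,
\begin{equation}\label{eq:tau}
x^J+\tau_j(x)e_j\in C\quad\text{whenever } J\subset M-j
\text{ and } J+j\text{ is independent.}
\end{equation}
The definition of $C^M$ gives $x_j\le\tau_j(x)$. When $x$ has positive
coordinates, we may thus define the \emph{relative heights}
$r_j(x)=x_j/\tau_j(x)\in(0,1]$. Finally, let
\[
D_j=\{x\in C^M : x_j<\tau_j(x)-\sigma_j(x)\}\;.
\]

\begin{lemma}\label{lem:step}
The following statements hold.
\begin{enumerate}
\item[(i)] For $j\in M$, we have $\vol(D_j)=\vol(C^M)-\vol(C^{M-j})$.
\item[(ii)] Let $x\in D_j$ have positive coordinates, and let $I$ attain the
minimum defining $\sigma_j(x)$. Then $I+j$ contains a circuit $\Gamma\ni j$,
and $r_i(x)>r_j(x)$ for all $i\in\Gamma-j$.
\item[(iii)] We have
\begin{equation}\label{eq:step}
\rk(M)\vol(C^M)\le\sum_{j\in M}\vol(C^{M-j})\;.
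\end{equation}
Equality holds only if almost every point of $C^M$ lies in exactly
$|M|-\rk(M)$ of the sets $D_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $z\in\RR^d_+$ with $z_j=0$, and let $t\ge0$. Since $z^I=z^{I-j}$, we
have $z\in C^M$ if and only if $z^I\in C$ for all independent $I\subset M-j$.
Separating the independent sets that contain $j$ from the others, we get
\[
z+te_j\in C^M\iff z\in C^M\text{ and } t\le\tau_j(z)\;.
\]
Next, $z+te_j\in C^{M-j}$ means that $z^I+te_j\in C$ for all independent
$I\subset M-j$. Hence
\[
z+te_j\in C^{M-j}\iff z\in C^M\text{ and } t\le\sigma_j(z)\;.
\]
The fibers of $C^M$, $C^{M-j}$ and $D_j$ in the direction $e_j$ thus lie above
the same base, and have lengths $\tau_j$, $\sigma_j$ and $\tau_j-\sigma_j$.
Fubini's theorem gives (i).

\medskip
(ii) We omit the argument $x$. The assumption $x\in D_j$ reads
\begin{equation}\label{eq:bad}
h_j(x^I)=\sigma_j<(1-r_j)\tau_j\;.
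\end{equation}
In particular $h_j(x^I)<\tau_j$, so $I+j$ is dependent. Let $\Gamma$ be its
circuit, take $i\in\Gamma-j$, and put $J=I-i$. Both $J+i$ and $J+j$ are
independent, by (M1) in \S\ref{ss:matroidfacts}. By~\eqref{eq:tau}, the points
$x^J+\tau_ie_i$ and $x^J+\tau_je_j$ belong to $C$. So does their convex
combination
\[
r_i\,(x^J+\tau_ie_i)+(1-r_i)(x^J+\tau_je_j)=x^I+(1-r_i)\tau_je_j\;.
\]
Therefore $h_j(x^I)\ge(1-r_i)\tau_j$. Comparing with~\eqref{eq:bad}, we obtain
$r_i>r_j$.

\medskip
(iii) Let $x\in C^M$ have positive coordinates, and choose a basis of $M$ of
maximum weight for the weights $r_j(x)$. If $x\in D_j$, then $j$ is the
strictly lightest element of a circuit contained in $M$, by (ii). By (M2), $j$
is not in the chosen basis. Hence $x$ lies in at most $|M|-\rk(M)$ of the sets
$D_j$. Integrating over $C^M$ and using (i), we get
\[
|M|\vol(C^M)-\sum_{j\in M}\vol(C^{M-j})
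=\sum_{j\in M}\vol(D_j)\le\bigl(|M|-\rk(M)\bigr)\vol(C^M)\;.
\]
This gives~\eqref{eq:step} and the condition for equality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:corner}]
\emph{The inequality.} Sorting the orderings of $M$ by their last element gives
$\rk(M)\rho(M)=\sum_{j\in M}\rho(M-j)$. By~\eqref{eq:step} and induction on
$|M|$, we have $\vol(C^M)\le\rho(M)\vol(C)$ for every $M$.

\medskip
\emph{Equality for simplices.} The map $C\mapsto C^{[d]}$ commutes with
positive diagonal matrices, so it suffices to treat $C=\Delta$. On the chamber
$x_{i_1}\ge\dots\ge x_{i_d}\ge0$, set $s_m=x_{i_m}-x_{i_{m+1}}$ for $m<d$, and
$s_d=x_{i_d}$. This change of variables preserves volume and maps the chamber
onto $\RR^d_+$. By (M3), the condition $x\in\Delta^{[d]}$ becomes
$\sum_m\rk\{i_1,\dots,i_m\}\,s_m\le1$. The chamber thus contributes
$\vol(\Delta)\prod_m1/\rk\{i_1,\dots,i_m\}$. Summing over the chambers gives
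equality in~\eqref{eq:corner}.

\medskip
\emph{Uniqueness.} Consider the uniform matroid of rank $k\le d-1$, and suppose
that equality holds in~\eqref{eq:corner}. Then it holds in~\eqref{eq:step} for
$M=[d]$. After a diagonal scaling, $h_j(0)=1$ for all $j$. Then
$\Delta\subset C\subset[0,1]^d$, and
\begin{equation}\label{eq:near0}
1-\|x\|_1\le\sigma_j(x)\le\tau_j(x)\le1\qquad(x\in\Delta)\;.
\end{equation}

Fix a set $I$ of size $k$ and an index $j\notin I$. For $0<\eta<1/4$, put
$\varepsilon=\eta/(2d)$ and consider the open box defined by
\[
1<\frac{x_i}{\varepsilon}<1+\eta\quad(i\in I),\qquad
1-2\eta<\frac{x_j}{\varepsilon}<1-\eta,\qquad
0<\frac{x_l}{\varepsilon}<\eta\quad(l\notin I+j)\;.
\]
On this box $\|x\|_1<\eta$, so~\eqref{eq:near0} gives $r_i>r_j>r_l$ for
$i\in I$ and $l\notin I+j$. By Lemma~\ref{lem:step}(iii), the box contains a
point $x$ that lies in exactly $d-k$ of the sets $D_1,\dots,D_d$.

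By Lemma~\ref{lem:step}(ii), $x\in D_i$ requires $k$ relative heights strictly
larger than $r_i$. This is impossible for $i\in I$, so $x\in D_j$. The same
statement shows that the set attaining $\sigma_j(x)$ consists of $k$ indices
with relative height larger than $r_j$. That set is therefore $I$.

It follows that $u=x_I+\sigma_j(x)e_j$ is a boundary point of the section
$C'=C\cap\RR^{I+j}$, within the coordinate subspace $\RR^{I+j}$. Let
$g\in\RR^{I+j}\setminus\{0\}$ be an outer normal to $C'$ at $u$. The
coordinates of $u$ in $I+j$ are positive and can be decreased without leaving
$C'$, so $g\ge0$. Normalize $g$ by $\langle g,u\rangle=1$. Since $e_l\in C'$
for $l\in I+j$, we have $g_l\le1$. Consequently
$1=\langle g,u\rangle\le\eta+g_j$.

Now let $i\in I$. We have $x_{I-i}+\tau_j(x)e_j\in C$ by~\eqref{eq:tau}, and
$\sigma_j(x)+x_j<\tau_j(x)$. Hence $u-x_ie_i+x_je_j\in C'$, which gives
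$g_ix_i\ge g_jx_j$. Altogether,
\[
\min_{l\in I+j}g_l\ge\frac{(1-\eta)(1-2\eta)}{1+\eta}\;.
\]
Since $\langle g,\cdot\rangle\le1$ on $C'$, letting $\eta\to0$ shows that
$C'\subset\Delta$.

As $I$ was arbitrary, $C$ and $\Delta$ contain the same $k$-sparse vectors, so
$C^{[d]}=\Delta^{[d]}$. Both bodies give equality in~\eqref{eq:corner}, whence
$\vol(C)=\vol(\Delta)$. As $\Delta\subset C$, we conclude that $C=\Delta$.
\end{proof}

\subsection{Volumes of the $k$-support and top-$k$ balls}
\label{ss:balls}

Let $\|\cdot\|$ be a norm on $\RR^d$, with unit ball $B$. It is
\emph{orthant-monotonic} if $\|x_K\|\le\|x\|$ for all $x$ and $K$. Every norm
that is invariant under changes of signs has this property. We write
$\ell_0^{\le k}=\{x:\ell_0(x)\le k\}$ for the set of $k$-sparse vectors.

\begin{definition}
For $k\in[d]$, the \emph{$k$-support ball} and the \emph{top-$k$ ball} of the
norm are
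\[
\Bsn k=\co\bigl(B\cap\ell_0^{\le k}\bigr)\;,\qquad
\Btn k=\{x\in\RR^d:\|x_K\|\le1\text{ whenever }|K|\le k\}\;.
\]
\end{definition}

For the Euclidean norm, these are the two balls of \cite{CD19}. Both depend
only on the values of the norm on $\ell_0^{\le k}$. For an orthant-monotonic
norm, we have $\Bsn k\subset B\subset\Btn k$.

\begin{theorem}\label{th:volume}
Let $1\le k\le d-1$, and let $\kappa_{d,k}=k!\,k^{d-k}/d!$.
\begin{enumerate}
\item[(a)] For every compact set $A\subset\RR^d$,
\[
\vol\bigl(\co\{x_K:x\in A,\ |K|\le k\}\bigr)\ge\kappa_{d,k}\vol(A)\;.
\]
\item[(b)] For every norm, $\vol(\Bsn k)\ge\kappa_{d,k}\vol(\Btn k)$. Equality
holds if and only if there are $w_1,\dots,w_d>0$ such that
$\|x\|=\sum_iw_i|x_i|$ on $\ell_0^{\le k}$.
\item[(c)] For every orthant-monotonic norm,
$\vol(\Bsn k)\ge\kappa_{d,k}\vol(B)$. Equality holds if and only if there are
$w_1,\dots,w_d>0$ such that, for all $x$, $\|x\|$ is the sum of the $k$ largest
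of the numbers $w_i|x_i|$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume $A\neq\emptyset$ and let $H$ be the convex hull in the statement.
It is compact and stable under all maps $x\mapsto x_J$. Together with a point
$x$, it therefore contains the box whose vertices are the $x_J$. Put
$C=H\cap\RR^d_+$. If $C$ has nonempty interior, it is a convex corner, and
$A\cap\RR^d_+\subset C^{[d]}$ for the uniform matroid of rank $k$.
Theorem~\ref{th:corner} gives
\begin{equation}\label{eq:orthant}
\vol(C)\ge\kappa_{d,k}\vol(C^{[d]})\ge\kappa_{d,k}\vol(A\cap\RR^d_+)\;.
\end{equation}
If $C$ has empty interior, it lies in a coordinate hyperplane, and so does
$A\cap\RR^d_+$. We treat the other orthants by reflection and add up.

\medskip
(b) Apply (a) to $A=\Btn k$, for which $H\subset\Bsn k$. This gives the
inequality. If it is an equality, then $H=\Bsn k$, and~\eqref{eq:orthant} is an
equality in each orthant. By Theorem~\ref{th:corner}, $H$ meets each orthant in
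a reflected coordinate simplex. Since $H=-H$, it is the unit ball of a weighted
$\ell_1$ norm. This norm agrees with $\|\cdot\|$ on $\ell_0^{\le k}$, because
$B$ and $\Bsn k$ contain the same $k$-sparse vectors.

Conversely, suppose that $\|\cdot\|$ agrees with a weighted $\ell_1$ norm on
$\ell_0^{\le k}$. Its two balls are then those of that weighted norm, and
Theorem~\ref{th:corner} gives equality in each orthant.

\medskip
(c) This follows from (b) and $B\subset\Btn k$. Equality holds exactly when
$B=\Btn k$ and equality holds in (b).
\end{proof}

Part (a) is sharp by (b). The set on its left-hand side is the $k$-SPaC hull of
\cite{CDDP}. Part (c) needs its hypothesis: for a thin ellipsoid around the
diagonal, the ratio $\vol(\Bsn k)/\vol(B)$ is arbitrarily small.

Since $\kappa_{d,d-j}=\prod_{i=1}^j\frac{d-j}{d-j+i}$, we have
\begin{equation}\label{eq:kappabounds}
\exp\Bigl(-\frac{j(j+1)}{2(d-j)}\Bigr)\le\kappa_{d,d-j}\le
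\exp\Bigl(-\frac{j(j+1)}{2d}\Bigr)\;.
\end{equation}
Thus, if $j=o(\sqrt d)$, the values of an orthant-monotonic norm on the vectors
with at least $j$ zeros determine its unit ball up to a vanishing fraction of
its volume. The $\ell_1$ norm shows that this range of $j$ cannot be enlarged.

\section{The mean gap between the $\ell_0$ pseudonorm and its hidden convex
function}
\label{sec:gap}

We define the mean gap in \S\ref{ss:capra}, minimize it asymptotically in
\S\ref{ss:best}, and compute it for the $\ell_p$ norms in \S\ref{ss:lp}.

\subsection{Background on the Capra conjugacy}
\label{ss:capra}

Given a source norm with unit ball $B$, let $n(x)=x/\|x\|$ for $x\ne0$, and
$n(0)=0$. The Capra coupling of \cite{CD19} is
$c(x,y)=\langle n(x),y\rangle$. The Capra conjugate of $\ell_0$ and the
\emph{hidden convex function} are
\[
\ell_0^c(y)=\sup_{x\in\RR^d}\bigl(c(x,y)-\ell_0(x)\bigr)\;,\qquad
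\LL(x)=\sup_{y\in\RR^d}\bigl(\langle x,y\rangle-\ell_0^c(y)\bigr)\;.
\]
The Capra biconjugate of $\ell_0$ is $\LL\circ n$, and $\ell_0$ is called
\emph{Capra-convex} when $\LL\circ n=\ell_0$. The next facts are essentially
known \cite{CD21,CD22,BCD}; we include the short proof.

\begin{lemma}\label{lem:L}
The function $\LL$ is the greatest convex lsc function on $\RR^d$ that is at
most $\ell_0$ on $B$. In particular, $0\le\LL\le k$ on $\Bsn k$. If the norm is
strictly convex, then $\ell_0$ is Capra-convex.
\end{lemma}

\begin{proof}
For $\|u\|=1$ and $0<t\le1$, we have
$\langle tu,y\rangle-\ell_0(tu)\le\max\{0,\langle u,y\rangle-\ell_0(u)\}$.
Hence $\ell_0^c(y)=\sup_{x\in B}(\langle x,y\rangle-\ell_0(x))$, and the first
claim is the Fenchel--Moreau theorem. The epigraph of $\LL$ is therefore the
sum of the vertical ray $\{0\}\times\RR_+$ and the compact set
$\co\bigcup_{k=0}^d\bigl((B\cap\ell_0^{\le k})\times\{k\}\bigr)$. It follows
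that $\LL=\ell_0$ at the origin and at every extreme point of $B$. For a
strictly convex norm, all unit vectors are extreme.
\end{proof}

\begin{definition}
The \emph{mean gap} of the source norm is
\[
\gamma(B)=\frac1{\vol(B)}\int_B\bigl(\ell_0(x)-\LL(x)\bigr)\,\mathrm dx\;.
\]
\end{definition}

Note that $\ell_0=d$ almost everywhere. On the cube, for example, $\LL$ is the
$\ell_1$ norm, and the mean gap is $d/2$.

\subsection{Asymptotically optimal source norms}
\label{ss:best}

Let $s_j(x)$ be the sum of the $j$ smallest among $|x_1|,\dots,|x_d|$, with
$s_0=0$. For $0<\theta<1$, define
\begin{equation}\label{eq:Ntheta}
N_\theta(x)=\max_{0\le j\le d-1}
\frac{\|x\|_1-s_j(x)}{1-\theta j^2/(2d^2)}+\frac{\|x\|_2}{d^2}\;.
\end{equation}
Each numerator in the maximum is the sum of the $d-j$ largest moduli. It is
thus an extremal norm of Theorem~\ref{th:volume}(c) for $k=d-j$. The
denominators are chosen so that a single norm is nearly extremal for all $j$ of
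order $\sqrt d$.

\begin{theorem}\label{th:gap}
Every orthant-monotonic norm on $\RR^d$ satisfies
\begin{equation}\label{eq:gaplower}
\gamma(B)\ge\sum_{k=1}^{d-1}\frac{k!\,k^{d-k}}{d!}
\ge(1-o(1))\sqrt{\frac{\pi d}2}\;.
\end{equation}
For fixed $\theta\in(0,1)$, the norm $N_\theta$ is orthant-monotonic, makes
$\ell_0$ Capra-convex, and has mean gap at most
$(1+o(1))\sqrt{\pi d/(2\theta)}$.

Consequently, the infimum of the mean gap over all orthant-monotonic norms is
asymptotic to $\sqrt{\pi d/2}$ as $d\to\infty$. The same holds for the infimum
over those among them that make $\ell_0$ Capra-convex.
\end{theorem}

\begin{proof}
\emph{The lower bound.} The balls $\Bsn k$ increase with $k$, and $\Bsn d=B$.
By Lemma~\ref{lem:L}, for $x\in B$, the number $d-\LL(x)$ is at least the
number of $k\in\{1,\dots,d-1\}$ with $x\in\Bsn k$. Integrating and using
Theorem~\ref{th:volume}(c), we get the first inequality
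in~\eqref{eq:gaplower}. Put $\kappa_{d,k}=0$ for $k\le0$.
By~\eqref{eq:kappabounds} and Fatou's lemma,
\[
\liminf_{d\to\infty}\frac1{\sqrt d}\sum_{k=1}^{d-1}\kappa_{d,k}
=\liminf_{d\to\infty}\int_0^\infty\kappa_{d,d-\lceil t\sqrt d\rceil}\,\mathrm dt
\ge\int_0^\infty e^{-t^2/2}\,\mathrm dt=\sqrt{\frac\pi2}\;.
\]

\medskip
\emph{A pointwise bound for $N_\theta$.} The function $N_\theta$ is a norm,
invariant under permutations and changes of signs. Its Euclidean term makes it
strictly convex, so $\ell_0$ is Capra-convex by Lemma~\ref{lem:L}. Let $B$ be
its unit ball and $B_1$ the $\ell_1$ ball. The term $j=0$
in~\eqref{eq:Ntheta} shows that $B\subset B_1$.

Suppose that $x\in B$ has exactly $j$ zero coordinates. If $j<d$, then
$s_j(x)=0$, so $\|x\|_1\le1-\theta j^2/(2d^2)$. This also holds for $j=d$.
Hence $d-\ell_0(x)\le d\sqrt{2(1-\|x\|_1)/\theta}$ on $B$. The right-hand side
is concave and continuous on $B$, so Lemma~\ref{lem:L} gives
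\[
d-\LL(x)\le d\sqrt{2(1-\|x\|_1)/\theta}\qquad(x\in B)\;.
\]
Integrating the right-hand side over the larger set $B_1$, we obtain
\begin{equation}\label{eq:gapupper}
\gamma(B)\le\frac{\vol(B_1)}{\vol(B)}\,d^2\sqrt{\frac2\theta}
\int_0^1r^{d-1}\sqrt{1-r}\,\mathrm dr
=\frac{\vol(B_1)}{\vol(B)}\,(1+o(1))\sqrt{\frac{\pi d}{2\theta}}\;.
\end{equation}

\medskip
\emph{The volume of $B$.} It remains to prove that $\vol(B)/\vol(B_1)\to1$.
Let $Y\in\RR^d_+$ have independent standard exponential coordinates. The vector
$Y/\|Y\|_1$ is uniform on a facet of $B_1$, so polar integration gives
\begin{equation}\label{eq:polar}
\frac{\vol(B)}{\vol(B_1)}
=\EE\Bigl[\Bigl(\frac{\|Y\|_1}{N_\theta(Y)}\Bigr)^d\Bigr]\;.
\end{equation}
Let $E_1,E_2,\dots$ be independent standard exponential variables, and
$S_i=E_1+\dots+E_i$. By R\'enyi's representation \cite{Re}, the increasing
rearrangement of $Y$ has the law of the vector with coordinates
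$\sum_{l\le i}E_l/(d-l+1)$, $i\in[d]$. We use this vector as $Y$
in~\eqref{eq:polar}. Then $\|Y\|_1=S_d$ and $s_j(Y)\ge(S_1+\dots+S_j)/d$.

Fix $\theta'\in(\theta,1)$. By the strong law of large numbers, there is almost
surely a finite $W\ge0$ such that $S_1+\dots+S_j\ge\theta'j^2/2-W$ for all
$j\ge0$. Moreover, almost surely, $\theta S_d/d\le\theta'$ for all large $d$.
For such $d$ and all $j<d$,
\[
\|Y\|_1-s_j(Y)\le S_d\Bigl(1-\frac{\theta j^2}{2d^2}\Bigr)+\frac Wd\;.
\]
The denominators in the maximum in~\eqref{eq:Ntheta} are at least $1/2$, and
$\|Y\|_2\le\|Y\|_1$. Therefore
\[
1\le\frac{N_\theta(Y)}{\|Y\|_1}\le1+\frac{2W}{d\,S_d}+\frac1{d^2}
=1+O(d^{-2})\quad\text{almost surely.}
\]
By dominated convergence, \eqref{eq:polar} tends to $1$.
With~\eqref{eq:gapupper}, this proves the bound for $N_\theta$. The last two
assertions follow by letting $\theta\to1$.
\end{proof}

\subsection{The Euclidean norm and the other $\ell_p$ norms}
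\label{ss:lp}

Each $\ell_p$ norm with $1<p<\infty$ makes $\ell_0$ Capra-convex. None of them
achieves the order $\sqrt d$.

\begin{theorem}\label{th:lp}
Fix $1<p<\infty$ and take the $\ell_p$ norm as source norm. Let $X$ be uniform
in $B$, and put
\[
m=d^{p/(p+1)}\;,\qquad
\lambda=\frac{p-1}{p+1}\bigl(2\Gamma(1+1/p)\bigr)^p\;.
\]
Then, for every $t>0$,
\begin{equation}\label{eq:weibull}
\lim_{d\to\infty}\frac{\vol\bigl(\Bsn{d-\lceil tm\rceil}\bigr)}{\vol(B)}
=\lim_{d\to\infty}\PP\bigl(\ell_0(X)-\LL(X)\ge tm\bigr)
=e^{-\lambda t^{p+1}}\;.
\end{equation}
Moreover,
$\gamma(B)\sim\Gamma\bigl(\frac{p+2}{p+1}\bigr)\lambda^{-1/(p+1)}d^{p/(p+1)}$.
In the Euclidean case, $\lambda=\pi/3$ and
$\gamma(B)\sim\Gamma(4/3)(3/\pi)^{1/3}d^{2/3}$.
\end{theorem}

\begin{proof}
Write $G=d-\LL(X)$ and $E=-d\log\|X\|_p$. The variable $E$ is standard
exponential. The symbol $o_P(1)$ denotes a term that tends to $0$ in
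probability. Given $t>0$, set
\begin{equation}\label{eq:eps}
\varepsilon=2t\,\Gamma(1+1/p)\Bigl(\frac pd\Bigr)^{1/p}\frac md\;,\qquad
Z_i=\frac{|X_i|}\varepsilon\;,\qquad J=\{i:Z_i<1\}\;.
\end{equation}
Since $m^{p+1}=d^p$ and $\|X\|_p^p=e^{-pE/d}$, we have
\begin{equation}\label{eq:scales}
m\varepsilon^p=\frac pd\,\frac{p+1}{p-1}\,\lambda t^p\;,\qquad
1-\|X\|_p^p=\frac pd\bigl(E+o_P(1)\bigr)\;,\qquad
1-\|X\|_p^p\le\frac pdE\;.
\end{equation}

\medskip
\emph{Rounding the small coordinates.} Let $s=\sum_{i\in J}Z_i$. The polytope
$\{z\in[0,1]^J:\sum_iz_i\le\lceil s\rceil\}$ contains $(Z_i)_{i\in J}$, and its
vertices are $0/1$ vectors. Thus $X$ is a convex combination of vectors $y$
that agree with $X$ outside $J$ and have at most $s+1$ nonzero coordinates in
$J$, each of modulus $\varepsilon$. By Lemma~\ref{lem:small}
and~\eqref{eq:scales}, all these vectors satisfy
\begin{align*}
d-\ell_0(y)&\ge\sum_{i\in J}(1-Z_i)-1=m\bigl(t+o_P(1)\bigr)\;,\\
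\|y\|_p^p&\le\|X\|_p^p+\varepsilon^p\Bigl(1+\sum_{i\in J}(Z_i-Z_i^p)\Bigr)
=1+\frac pd\bigl(\lambda t^{p+1}-E+o_P(1)\bigr)\;.
\end{align*}
For $0<t'<t$, it follows that
$\liminf\PP(X\in\Bsn{d-\lceil t'm\rceil})\ge e^{-\lambda t^{p+1}}$. Letting
$t$ decrease to $t'$, and then renaming $t'$ as $t$, we get
\begin{equation}\label{eq:liminf}
\liminf_{d\to\infty}\PP\bigl(X\in\Bsn{d-\lceil tm\rceil}\bigr)
\ge e^{-\lambda t^{p+1}}\qquad(t>0)\;.
\end{equation}

\medskip
\emph{A concave majorant.} We use an $\ell_p$ version of the reverse Huber
relaxation (see, for instance, \cite{PWE}). Let
$\varphi(z)=(p-1-pz+z^p)/(p-1)$ for $0\le z\le1$, and $\varphi(z)=0$ for
$z\ge1$. Then $0\le\varphi\le1=\varphi(0)$ and
$\int_0^1\varphi=p/(2(p+1))$. The function
\[
U(x)=\sum_{i=1}^d\varphi\Bigl(\frac{|x_i|}\varepsilon\Bigr)
+\frac{1-\|x\|_p^p}{(p-1)\varepsilon^p}
\]
is thus at least $d-\ell_0$ on $B$. It is also concave. Indeed,
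$(p-1)\varepsilon^pU(x)=1+\sum_i\psi(x_i)$ for the concave function
\[
\psi(v)=\begin{cases}
(p-1)\varepsilon^p-p\varepsilon^{p-1}|v|&\text{if }|v|\le\varepsilon\;,\\
-|v|^p&\text{if }|v|\ge\varepsilon\;.
\end{cases}
\]
Lemma~\ref{lem:L} gives $G\le U(X)$. By Lemma~\ref{lem:small}
and~\eqref{eq:scales},
\[
\frac{U(X)}m=\frac{pt}{p+1}+\frac E{(p+1)\lambda t^p}+o_P(1)\;.
\]
The first two terms add up to at least $t$ exactly when
$E\ge\lambda t^{p+1}$. Hence
$\limsup\PP(G\ge tm)\le e^{-\lambda t^{p+1}}$. On the other hand,
$X\in\Bsn{d-\lceil tm\rceil}$ implies $G\ge tm$. Together
with~\eqref{eq:liminf}, this proves~\eqref{eq:weibull}.

\medskip
\emph{The mean.} Taking $t=1$ in $G\le U(X)$ gives
$0\le G/m\le|J|/m+E/((p+1)\lambda)$. By Lemma~\ref{lem:small}, the variables
$G/m$ are uniformly integrable. Therefore
\[
\frac{\gamma(B)}m\longrightarrow\int_0^\infty e^{-\lambda t^{p+1}}\,\mathrm dt
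=\Gamma\Bigl(\frac{p+2}{p+1}\Bigr)\lambda^{-1/(p+1)}\;.\qedhere
\]
\end{proof}

\section{Conclusion}

Source norms that give the same Capra biconjugate of $\ell_0$ can differ widely
inside the unit ball. The mean gap has order $d^{2/3}$ for the Euclidean norm,
while its infimum over orthant-monotonic norms is asymptotic to
$\sqrt{\pi d/2}$. The obstruction is geometric: the $k$-sparse vectors of the
unit ball of such a norm generate at least the fraction $k!\,k^{d-k}/d!$ of its
volume.

Two questions remain open. First, we do not know whether a norm that is not
orthant-monotonic can have an asymptotically smaller mean gap. Second, we do
not know whether the simplex still maximizes $\vol(C^{[d]})/\vol(C)$ when the
matroid is replaced by an arbitrary hereditary family of sets containing the
singletons. When $C$ is the convex hull of the indicator vectors of the family,
the required comparison with the simplex is Saint-Raymond's inequality (see
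\cite[Theorem~4.1]{ASS}).

\appendix
\section{Appendix}
\label{sec:appendix}

\subsection{Background on matroids}
\label{ss:matroidfacts}

In a matroid, the \emph{bases} of a set $M$ are its maximal independent
subsets, and their common size is $\rk(M)$. A \emph{circuit} is a minimal
dependent set. The matroid is \emph{loopless} if all singletons are
independent. We use three standard facts \cite{Ox}, each of which is immediate
for a uniform matroid.
\begin{enumerate}
\item[(M1)] If $I$ is independent and $I+j$ is dependent, then $I+j$ contains a
unique circuit $\Gamma$. It contains $j$, and $I-i+j$ is independent for every
$i\in\Gamma-j$.
\item[(M2)] Given real weights on $M$, the strictly lightest element of a
circuit contained in $M$ belongs to no basis of $M$ of maximum weight.
\item[(M3)] (Greedy algorithm.) If $x_{i_1}\ge\dots\ge x_{i_d}\ge0$, then, with
the convention $x_{i_{d+1}}=0$,
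\[
\max_{I\text{ independent}}\ \sum_{i\in I}x_i
=\sum_{m=1}^d\rk\{i_1,\dots,i_m\}\,(x_{i_m}-x_{i_{m+1}})\;.
\]
\end{enumerate}

\subsection{Small coordinates of a random point of the $\ell_p$ ball}

\begin{lemma}\label{lem:small}
Keep the notation of Theorem~\ref{th:lp} and of~\eqref{eq:eps}, with $t$ fixed.
For every continuous function $f$ on $[0,1]$,
\[
\frac1m\sum_{i\in J}f(Z_i)\longrightarrow2t\int_0^1f(z)\,\mathrm dz
\quad\text{in probability.}
\]
Moreover, the variables $|J|/m$ are uniformly integrable.
\end{lemma}

\begin{proof}
Let $g_1,\dots,g_d$ be independent, with density
$e^{-|v|^p}/(2\Gamma(1+1/p))$, and let $E$ be an independent standard
exponential variable. The vector $e^{-E/d}g/\|g\|_p$ is uniform in the $\ell_p$
ball \cite{SZ}, and we take it as $X$. Since $\|g\|_p^p/d\to1/p$, we have
\[
Z_i=(1+o_P(1))\,\frac{|g_i|}{\varepsilon'}\;,\qquad
\varepsilon'=2t\,\Gamma(1+1/p)\,\frac md\;,
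\]
where the factor $1+o_P(1)$ does not depend on $i$.

As $\varepsilon'\to0$, for fixed $v>0$ the number of indices with
$|g_i|<v\varepsilon'$ is binomial with mean $(1+o(1))2tvm\to\infty$. Divided by
$m$, it tends to $2tv$ in probability. By monotonicity in $v$, so does
$m^{-1}\#\{i:Z_i<v\}$. Uniform approximation of $f$ by step functions gives the
first claim.

The $\ell_p$ ball has volume $V_d=(2\Gamma(1+1/p))^d/\Gamma(1+d/p)$. The
density of $|X_1|$ is largest at $0$, where it equals
$2V_{d-1}/V_d\sim(d/p)^{1/p}/\Gamma(1+1/p)$. Hence
$\limsup\EE|J|/m\le2t$. The variables $|J|/m$ are nonnegative and tend to $2t$
in probability. By Scheff\'e's lemma they converge in $L^1$, so they are
uniformly integrable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AFS} A.~Argyriou, R.~Foygel, N.~Srebro. Sparse prediction with the
$k$-support norm. \emph{Advances in Neural Information Processing Systems} 25,
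2012.

\bibitem{ASS} S.~Artstein-Avidan, S.~Sadovsky, R.~Sanyal. Geometric
inequalities for anti-blocking bodies. arXiv:2008.10394.

\bibitem{BCD} T.~Bittar, J.-P.~Chancelier, M.~De~Lara. Best convex lower
approximations of the $\ell_0$ pseudonorm on unit balls. arXiv:2105.14983.

\bibitem{BB} B.~Bollob\'as, G.~Brightwell. Convex bodies, graphs and partial
orders. \emph{Proc. London Math. Soc.} 80 (2000).

\bibitem{BT} B.~Bollob\'as, A.~Thomason. Projections of bodies and hereditary
properties of hypergraphs. \emph{Bull. London Math. Soc.} 27 (1995).

\bibitem{CD19} J.-P.~Chancelier, M.~De~Lara. A suitable conjugacy for the
$\ell_0$ pseudonorm. arXiv:1902.04816.

\bibitem{CD21} J.-P.~Chancelier, M.~De~Lara. Hidden convexity in the $\ell_0$
pseudonorm. arXiv:1906.04038.

\bibitem{CD22} J.-P.~Chancelier, M.~De~Lara. Capra-convexity, convex
factorization and variational formulations for the $\ell_0$ pseudonorm.
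arXiv:2002.01314.

\bibitem{CDosm} J.-P.~Chancelier, M.~De~Lara. Orthant-strictly monotonic norms,
generalized top-$k$ and $k$-support norms and the $\ell_0$ pseudonorm.
arXiv:2001.10441.

\bibitem{CDDP} J.-P.~Chancelier, M.~De~Lara, A.~Deza, L.~Pournin. Geometry of
sparsity-inducing norms. arXiv:2501.08651.

\bibitem{Li} D.-M.~Liakopoulos. Reverse Brascamp--Lieb inequality and the dual
Bollob\'as--Thomason inequality. \emph{Arch. Math.} 112 (2019).

\bibitem{LW} L.~H.~Loomis, H.~Whitney. An inequality related to the
isoperimetric inequality. \emph{Bull. Amer. Math. Soc.} 55 (1949).

\bibitem{Me86} M.~Meyer. Une caract\'erisation volumique de certains espaces
norm\'es de dimension finie. \emph{Israel J. Math.} 55 (1986).

\bibitem{Me88} M.~Meyer. A volume inequality concerning sections of convex
sets. \emph{Bull. London Math. Soc.} 20 (1988).

\bibitem{Ox} J.~Oxley. \emph{Matroid Theory}, second edition. Oxford University
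Press, 2011.

\bibitem{PWE} M.~Pilanci, M.~J.~Wainwright, L.~El~Ghaoui. Sparse learning via
Boolean relaxations. \emph{Math. Program.} 151 (2015).

\bibitem{Re} A.~R\'enyi. On the theory of order statistics. \emph{Acta Math.
Acad. Sci. Hungar.} 4 (1953).

\bibitem{SZ} G.~Schechtman, J.~Zinn. On the volume of the intersection of two
$L_p^n$ balls. \emph{Proc. Amer. Math. Soc.} 110 (1990).

\bibitem{Si} A.~Sidorenko. Inequalities for the number of linear extensions.
\emph{Order} 8 (1991).

\end{thebibliography}

\end{document}
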